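# Online Submodular Minimization Can Nearly Square the Approximation Factor, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear costs, every offline $\alpha$-approximation algorithm yields an efficient online algorithm with vanishing $\alpha$-regret. We show that this fails for non-decreasing submodular costs, assuming that Learning with Errors (LWE) in dimension $\lambda$ is $2^{\lambda^\gamma}$-hard for some $\gamma>1/2$. For every $\varepsilon>0$, we construct constraints under which a deterministic polynomial-time algorithm minimizes *every* such cost within a factor $\alpha$, but no polynomial-time online algorithm has $\alpha^{2-\varepsilon}$-regret that vanishes at a polynomial rate. With $m$ elements, $\alpha$ can be polylogarithmic in $m$, or at least $2^{(\log m)^c}$ for any fixed $c<2-1/\gamma$. The lower bound uses no oracles: the learner receives the constraints, the losses and the offline algorithm explicitly.

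## 1 Introduction

Many combinatorial problems have been studied with a submodular cost in place of a sum of weights [12, 18, 28]. We are given a set $E$ of $m$ elements and a family $\mathcal C\subseteq 2^E$ of feasible solutions, and we seek
$$\min\{f(S)\mid S\in\mathcal C\}.\tag{1}$$
Here $f:2^E\to\mathbb R_+$ is non-decreasing and submodular, that is, $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. An *$\alpha$-approximation algorithm* for $\mathcal C$ has access to the values of an arbitrary such $f$. In polynomial time, it returns a feasible set whose cost is at most $\alpha$ times the optimum.

In the online problem, a learner chooses $S_t\in\mathcal C$ in round $t$, and then receives a non-decreasing submodular loss $f_t:2^E\to[0,1]$. Its $\beta$-regret is
$$R_\beta(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\beta\min_{S\in\mathcal C}\sum_{t=1}^T f_t(S)\Big).\tag{2}$$
The learner *attains the factor $\beta$* if it runs in time $\mathrm{poly}(m,T)$ and guarantees $\mathbb E[R_\beta(T)]\le \mathrm{poly}(m)\,T^{-\delta}$ for a constant $\delta>0$. Some rate must be required, since an exponential horizon leaves time to enumerate $\mathcal C$.

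Jegelka and Bilmes [19, 20] showed that several types of approximation algorithms for (1) keep their factor online, and asked for more general methods. The most general method would attain $\alpha$ online whenever an $\alpha$-approximation algorithm exists.

We show that there is no such method if LWE is $2^{\lambda^\gamma}$-hard for some $\gamma>1/2$. We construct constraints that have an $\alpha$-approximation algorithm, but for which no learner attains even $\alpha^{2-\varepsilon}$ (Corollary 3). One feasible set has loss $o(\alpha^{-2+\varepsilon})$ in every round. Yet with high probability, a polynomial-time learner has loss 1 in every round of any polynomial horizon. The constraints are built for this purpose, and $\alpha=m^{o(1)}$.

**Existing approaches and difficulties.** For linear costs, Kakade, Kalai and Ligett [21] convert any approximation algorithm into an online algorithm with the same factor, and they leave nonlinear costs open. Faster conversions appear in [10, 15]. For submodular costs, an *exact* algorithm can be used within Follow-the-perturbed-leader [16, 19, 22]. The known conversions of *approximation* algorithms for nonlinear objectives rely on additional structure, such as a relaxation, a surrogate cost or a greedy procedure [9, 19, 20].

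On the negative side, Hazan and Koren [17] prove an oracle lower bound for unstructured losses. Blum [6] separates PAC learning from online learning by a cryptographic concept class, and Bun [8] extends this to private learners. The separations in [4, 25] concern losses that are easy to minimize one at a time, but whose sums are already hard offline.

Problem (1) poses a different difficulty. Submodular functions are closed under sums, perturbations and restrictions, and the offline algorithm must succeed on all of them. A learner can run it on costs of the learner's own design and inspect every query. So the algorithm cannot rely on a secret, or on a message that a helpful adversary writes into the losses. It must also compete with solutions that are hidden from the learner, using only polynomially many values of $f$.

**Strategies.** As in Blum's construction, we use a long sequence of solutions in which the next one cannot be computed from the earlier ones. Each solution follows a path in a binary tree. A right turn requires a digital signature. A left turn requires buying a set that we call a *conflict*.

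The main step is a dichotomy that holds for every cost. At each node, either some conflict costs at most twice as much as a fixed hidden solution, or the values of $f$ spell out the signature. The offline algorithm can therefore always proceed. Online, the adversary makes conflicts expensive, and this releases each signature one round too late. We obtain the dichotomy by writing homomorphic decryption as set containment, using the protocol of Aaronson and Wigderson [1]. That protocol was used for hardness of approximation in [2].

The solutions in the sequence are themselves feasible, so the offline algorithm must compete with them as well. We encode them by directions of lines in a finite plane. If few lines are cheap, then all cheap solutions of this kind can be decoded. If many lines are cheap, then their union is feasible. In the plane, the hidden solution, the solutions in the sequence, and these unions have sizes roughly $1$, $\alpha$ and $\alpha^2$. The offline algorithm loses only one of the two steps, whereas the learner loses both.

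### 1.1 Preliminaries

We often use that nonnegative submodular functions are subadditive. Logarithms are binary, and $\lambda$ is sufficiently large throughout.

An LWE sample [26] is a pair $(a,\langle a,s\rangle+e)$. The secret $s\in\mathbb F_p^\lambda$ is uniform and common to all samples, and $a$ is uniform. The noise $e$ is a discrete Gaussian of width $\lambda$, cut off at $\pm\lambda^2$.

**Assumption $\mathrm{LWE}_\gamma$.** For polynomially bounded primes $p=p(\lambda)$ and polynomially many samples, no circuit of size $2^{\lambda^\gamma}$ distinguishes the samples from uniform with advantage above $2^{-\lambda^\gamma}$.

We fix $\gamma\in(1/2,1)$. The best known attacks take time $2^{\Omega(\lambda)}$. Call an attack *small* if its circuit size is $2^{o(\lambda^\gamma)}$, and call a quantity *negligible* if it is $2^{-\Omega(\lambda^\gamma)}$.

The assumption gives subexponentially secure one-way functions. These give a signature scheme with deterministic, stateless signing, in which honest signatures always verify [13, 27]. We scale its security parameter by a polynomial. Then a small attack that can request signatures has negligible probability of signing a new message.

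We also need homomorphic encryption in a specific form. For $y\in\mathbb F_p$, represented in $(-p/2,p/2)$, let $\mathrm{dec}(y)=1$ if $|y|>p/4$, and $\mathrm{dec}(y)=0$ otherwise.

**Lemma 1** ([7, 11]). *There is a prime $p=\lambda^{O(1)}$ for which the following holds, given polynomial bounds on input length and circuit size. A randomized polynomial-time algorithm maps a bit string $x$ to a key $s\in\mathbb F_p^{\lambda+1}$ and a list $\mathbf e$ of matrices. From $\mathbf e$ and a Boolean circuit $\Phi$, one can compute in deterministic polynomial time a vector $c$ with*
$$\mathrm{dec}(\langle c,s\rangle)=\Phi(x).$$
*This holds for all random choices. Under $\mathrm{LWE}_\gamma$, a small attack that knows $x$ has negligible advantage in distinguishing $\mathbf e$ from uniform.*

*Proof.* We recall the construction, because the dimension matters. Arrange the circuit in $\ell$ layers of binary gates. Draw independent keys $s_0,\dots,s_\ell$, uniform subject to having last coordinate 1, and put $s=s_\ell$.

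Let $G$ be the powers-of-two matrix with $M=(\lambda+1)\lceil\log p\rceil$ columns. Let $G^{-1}$ denote binary expansion, so that $GG^{-1}(A)=A$. A matrix $C$ *encodes* a bit $\mu$ under $s_j$ with error $\eta$ if $\|s_j^\top C-\mu s_j^\top G\|_\infty\le\eta$. Adding LWE samples as columns to $\mu G$ gives a fresh encoding, with error $\lambda^2$. The list $\mathbf e$ consists of fresh encodings of the bits of $x$ under $s_0$, and of the bits of $s_{j-1}$ under $s_j$. Replacing the encodings under $s_\ell,s_{\ell-1},\dots,s_0$ by uniform matrices, in this order, proves the last claim.

Suppose that $C$ is a fresh encoding of $\mu$, and that $A_0,A_1$ encode $\mu_0,\mu_1$ with error $\eta$. Then $CG^{-1}(A_1)+(G-C)G^{-1}(A_0)$ encodes $\mu_\mu$ with error $\eta+2M\lambda^2$. Working backwards from the sinks $0$ and $G$, we can thus evaluate a branching program of length $\Lambda$ with error $2\Lambda M\lambda^2$. Multiply the result by $G^{-1}((0,\dots,0,\lfloor p/2\rfloor)^\top)$. This gives a vector that decrypts correctly if $2\Lambda M^2\lambda^2\le p/8$.

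For fixed vectors $c,c'$, applying a gate to their decryptions is a function of the key bits. It has depth $O(\log M)$, by iterated addition and $O(M)$ comparisons. By Barrington's theorem [5], it has a branching program of length $M^{O(1)}$, with an absolute exponent. Hence a large enough polynomial $p$ meets the error bound. We evaluate the inputs under $s_0$, and layer $j$ under $s_j$. ∎

## 2 Codes, heavy lines and conflicts

**The tree and the instance.** The *nodes* of the tree are the binary strings of length less than $\lambda$. The *leaves* are the strings of length $\lambda$, read as integers. A leaf *turns left* at $v$ if it starts with $v0$, and *turns right* at $v$ if it starts with $v1$. We will use the following fact.

(T) If $u<u'$ are leaves with longest common prefix $v$, then $u$ turns left at $v$ and $u'$ turns right at $v$. No leaf $u''\le u$ turns right at $v$.

The *setup* draws signature keys $(sk,vk)$ and applies Lemma 1 to $x=sk$. It outputs the instance $\mathrm{pub}=(vk,\mathbf e)$. Let $\sigma_v$ be the signature of node $v$; all signatures have the same length. From $\mathrm{pub}$, anyone can compute vectors $c_{v,i}$ with
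$$\mathrm{dec}(\langle c_{v,i},s\rangle)=\sigma_{v,i}\quad\text{for all nodes } v \text{ and bit positions } i.\tag{3}$$
A string $\xi$ of random choices for the setup is *consistent* if it produces $\mathrm{pub}$. Every consistent $\xi$ determines a key $s$ and valid signatures $\sigma_v$ that satisfy (3).

A *name* consists of a leaf and a valid signature for each node at which that leaf turns right. We encode names and strings $\xi$ with $n=\mathrm{poly}(\lambda)$ bits, where $n$ exceeds $\lambda$ times the signature length.

Fix a constant integer $r\ge 11$, and let $q\ge(8rn)^{2r}$ be a power of two. Let $F$ be the field with $q^r$ elements, and let $U=F^2$ be the plane. We identify $F$ with $\mathbb F_q^r$ and $U$ with $\mathbb F_q^{2r}$.

**Codes.** We use the codes of Parvaresh and Vardy [24], with the analysis of Guruswami, Umans and Vadhan [14].

**Lemma 2.** *For $j\in\{r,2r\}$, there is a map $\Gamma_j$ from $n$-bit strings to $q$-element subsets of $\mathbb F_q^j$ with the following property. Given $X\subseteq\mathbb F_q^j$ with $|X|<q^{j-1}$, one can list all $z$ with $\Gamma_j(z)\subseteq X$. Encoding and listing take deterministic time $q^{O(j)}$.*

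*Proof.* View $z$ as a polynomial over $\mathbb F_q$ of degree less than $n$. Let $I$ be irreducible of degree $n$. Put $h=\lfloor q/(2nj)\rfloor$ and $z_i=z^{h^i}\bmod I$, and define
$$\Gamma_j(z)=\{(y,z_0(y),\dots,z_{j-2}(y))\mid y\in\mathbb F_q\}.$$
We have $(q/2)h^{j-1}\ge q^{j-1}>|X|$. So linear algebra finds a nonzero $Q(y,Z_0,\dots,Z_{j-2})$ that vanishes on $X$, with degree below $q/2$ in $y$ and below $h$ in each $Z_i$. Since $I$ has no root in $\mathbb F_q$, we may divide out all factors $I(y)$.

If $\Gamma_j(z)\subseteq X$, then $Q(y,z_0(y),\dots,z_{j-2}(y))$ has $q$ roots and degree below $q$, so it is zero. Thus $z$ is a root of $Q(y,Z,Z^h,\dots,Z^{h^{j-2}})$ over the field $\mathbb F_q[y]/I$. This polynomial in $Z$ is nonzero and has degree below $h^{j-1}$. In characteristic two, both $I$ and the roots can be found in deterministic polynomial time. We test each root. ∎

**Heavy lines.** Next, we need a notion of "large set" over which submodular minimization is easy. We combine Lautemann's covering by shifts [23] with threshold rounding [18].

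Fix $P\subseteq F$ with $|P|=q^2$, and put $d=(r+1)q^2$. A *pattern* is a set $D=\bigcup_{i=0}^r(a_iP+b_i)$ with $a_i,b_i\in F$. A set $X\subseteq F$ is *heavy* if, for some pattern $D$, it meets every translate $x+D$. There are $q^{O(r^2)}$ patterns, so heaviness can be tested in time $\mathrm{poly}(q)$.

**Lemma 3.** *Every subset of $F$ of size at least $q^{r-1}$ is heavy. Every heavy set has size at least $q^r/d$. The heavy sets admit a deterministic $d$-approximation algorithm.*

*Proof.* Let $|X|\ge q^{r-1}$, and choose all $a_i,b_i$ uniformly. For fixed $x$ and $i$, the points $x+a_iy+b_i$ with $y\in P$ are uniform and pairwise independent. The expected number of them in $X$ is at least $q$. By Chebyshev's inequality, they all miss $X$ with probability at most $1/q$. So some translate of $D$ misses $X$ with probability at most $q^r q^{-(r+1)}<1$.

If $X$ is heavy, then $X-D=F$ with $|D|\le d$. This gives the second claim.

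For the third claim, subtract $f(\emptyset)$ from $f$. For each pattern, minimize the Lovász extension $\tilde f(y)$ over $y\in[0,1]^F$, subject to $\sum_{e\in x+D}y_e\ge1$ for all $x$. The set $\{e\mid y_e\ge1/d\}$ is heavy and costs at most $d\tilde f(y)$. Return the cheapest of these sets. ∎

A *line* of slope $a$ is a set $\{(x,ax+b)\mid x\in F\}$. It is *heavy in $S$* if $\{x\mid(x,ax+b)\in S\}$ is heavy. Put
$$k=q^{r-1},\qquad B=q^{2r-5}.$$
Every set $S$ has two properties.

(L1) If $|S\cap U|\ge q^{2r-1}$, then for each slope, some line contains at least $q^{r-1}$ points of $S$, and so is heavy in $S$.

(L2) If $k$ lines are heavy in $S$, then $|S\cap U|\ge B$.

Property (L1) holds because the $q^r$ lines of one slope partition $U$. For (L2), take $\theta=\lceil q^r/d\rceil\le k$ of the heavy lines. Two lines share at most one point, so the $i$-th line adds at least $\theta-i+1$ new points. The total is at least $\theta^2/2\ge B$.

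**Conflicts.** We now express decryption as containment, following the inner product protocol in [1]. Let $N=p^\kappa$ be the smallest power of $p$ that is at least $q^{4r+1}$. Put $L=\mathbb F_N$ and $g=\lceil\sqrt{(\lambda+1)/\kappa}\,\rceil$.

Pad $s,c\in\mathbb F_p^{\lambda+1}$ with zeros, and read each as $g$ vectors in $L^g$. For $s$, use a fixed basis of $L$ over $\mathbb F_p$. For $c$, use its dual basis under the trace. Interpolate these vectors at fixed distinct points $x_1,\dots,x_g\in L$. This gives polynomial maps $\hat s,\hat c:L\to L^g$ of degree below $g$. With $w_{c,s}(x)=\langle\hat c(x),\hat s(x)\rangle$, we have
$$\langle c,s\rangle=\mathrm{Tr}\sum_{i=1}^g w_{c,s}(x_i).$$

Let $V=L\times L^g\times L$. For polynomials $w$ over $L$ of degree below $2g$, define the following subsets of $V$:
$$\begin{aligned}
\mathrm{Key}(s)&=\{(x,a,\langle a,\hat s(x)\rangle)\mid x\in L,\ a\in L^g\},\\
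V_c&=\{(x,\hat c(x),y)\mid x,y\in L\},\\
Y_{c,w}&=\{(x,\hat c(x),w(x))\mid x\in L\}.
\end{aligned}$$
For a bit $b$, let $\mathcal Y(c,b)$ consist of the sets $Y_{c,w}$ with $\mathrm{dec}(\mathrm{Tr}\sum_i w(x_i))=b$. Both families are nonempty, and they can be listed without knowing $s$. Together they have $N^{2g}\le|V|^2$ members. Each member has $N$ elements, and distinct members share fewer than $2g$ elements. By construction,
$$\mathrm{Key}(s)\cap V_c=Y_{c,w_{c,s}}\in\mathcal Y\big(c,\mathrm{dec}(\langle c,s\rangle)\big).\tag{4}$$

A *conflict at $v$* is a union $Y\cup Y'$ with $Y\in\mathcal Y(c_{v,i},0)$ and $Y'\in\mathcal Y(c_{v,i},1)$ for the same position $i$.

## 3 The constraints and their offline approximation

The ground set $E$ is the disjoint union of $U$ and $V$, so $m=q^{2r}+N^{g+2}$. A set $S$ belongs to $\mathcal C$ if it has at least one of three types.

- **Type I.** At least $k$ lines are heavy in $S$.
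- **Type II.** For some name $\nu$, every slope in $\Gamma_r(\nu)$ has a line that is heavy in $S$. In addition, $S$ contains a conflict at every node where the leaf of $\nu$ turns left.
- **Type III.** For some consistent $\xi$ with key $s$, the set $S$ contains $S_\xi=\Gamma_{2r}(\xi)\cup\mathrm{Key}(s)$.

At any given node, the conflicts can be enumerated in time $\mathrm{poly}(m)$. Algorithm 1 uses only $\mathrm{pub}$ and values of $f$. It breaks ties in a fixed order.

> **Algorithm 1: Decode or walk**
>
> 1. For each line $\ell$, find a heavy subset $H_\ell$ by Lemma 3. For each slope $a$, let $H(a)$ be the cheapest $H_\ell$ of that slope. For a name $\nu$, let $S(\nu)$ be the union of the sets $H(a)$ for $a\in\Gamma_r(\nu)$ and of a cheapest conflict at each left turn of $\nu$.
> 2. Record the union of the $k$ cheapest sets $H_\ell$.
> 3. Apply Lemma 2 to the slopes of the $k-1$ cheapest sets $H_\ell$. Record $S(\nu)$ for each listed name $\nu$.
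> 4. Apply Lemma 2 to the $q^{2r-1}-1$ points $e\in U$ with the smallest $f(\{e\})$. Record $S_\xi$ for each listed consistent $\xi$.
> 5. Walk down from the root. At node $v$, for each $i$, find a cheapest set in $\mathcal Y(c_{v,i},0)\cup\mathcal Y(c_{v,i},1)$, and let $z_i$ be the bit of its family. If $z$ is a valid signature of $v$, keep it and turn right. Otherwise turn left. Record $S(\nu)$ for the resulting name $\nu$.
> 6. Return the cheapest recorded set.

**Theorem 1.** *For every output of the setup, membership in $\mathcal C$ can be decided in time $\mathrm{poly}(m)$. Algorithm 1 is a deterministic $\alpha$-approximation algorithm for $\mathcal C$, with $\alpha=q^{r+3}$.*

This theorem needs no hardness assumption. The exponent of the running time depends only on $r$.

*Proof.* To decide membership, first test for type I. If $S$ is not of type I, then fewer than $k=q^{r-1}$ slopes have a heavy line. By (L1), we also have $|S\cap U|<q^{2r-1}$. Lemma 2 therefore lists all candidates for $\nu$ and $\xi$, and we test each of them.

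Algorithm 1 runs in polynomial time and records only feasible sets. Let $S^*$ be an optimal solution, with cost $\mathrm{OPT}$. Every line $\ell$ that is heavy in $S^*$ has $f(H_\ell)\le d\,\mathrm{OPT}$.

If at least $k$ lines satisfy this inequality, then Step 2 records a set of cost at most $kd\,\mathrm{OPT}\le\alpha\,\mathrm{OPT}$. So assume that fewer do. Then $S^*$ is not of type I, and all its heavy lines are among the $k-1$ lines used in Step 3.

Suppose that $S^*$ has type II, with name $\nu$. Then Step 3 lists $\nu$. Each $H(a)$ with $a\in\Gamma_r(\nu)$ costs at most $d\,\mathrm{OPT}$. Each chosen conflict costs at most $\mathrm{OPT}$, because $S^*$ contains a conflict at the same node. Hence $f(S(\nu))\le(qd+\lambda)\mathrm{OPT}\le\alpha\,\mathrm{OPT}$.

It remains to treat $S^*\supseteq S_\xi$ for a consistent $\xi$. Let $X=\{e\in U\mid f(\{e\})\le\mathrm{OPT}\}$, and note that $\Gamma_{2r}(\xi)\subseteq X$. If $|X|<q^{2r-1}$, then Step 4 records $S_\xi$, which is optimal.

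Otherwise, by (L1), every slope $a$ has a line with $q^{r-1}$ points of $X$. These points form a heavy set, so subadditivity gives
$$f(H(a))\le d\,q^{r-1}\,\mathrm{OPT}.$$
Now consider a node $v$ at which Step 5 turns left. The string $z$ is not a valid signature. So it differs in some position $i$ from the signature $\sigma_v$ determined by $\xi$. By (3) and (4), the family $\mathcal Y(c_{v,i},\sigma_{v,i})$ has a member $Y\subseteq S^*$. By the choice of $z_i$, the opposite family has a member $Y'$ with $f(Y')\le f(Y)\le\mathrm{OPT}$. Thus a cheapest conflict at $v$ costs at most $2\,\mathrm{OPT}$.

The set recorded in Step 5 therefore costs at most
$$(q\cdot d\,q^{r-1}+2\lambda)\,\mathrm{OPT}=\big((r+1)q^{r+2}+2\lambda\big)\mathrm{OPT}\le\alpha\,\mathrm{OPT}.\qquad∎$$

## 4 Losses that no efficient learner can follow

The adversary must make conflicts expensive and keep $\mathrm{Key}(s)$ cheap. It must not reveal which member of $\mathcal Y(c,b)$ lies in $\mathrm{Key}(s)$, so it makes all members cheap. We use a matroid of the kind introduced by Balcan and Harvey [3], and give a direct proof that includes efficient evaluation.

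**Lemma 4.** *Let $\Delta,K$ be positive integers with $N\ge3\Delta K^2$. Let $\mathcal Y$ be a family of $N$-element sets, any two of which share at most $\Delta$ elements. There is a non-decreasing submodular function $\rho$ with values in $[0,1]$ such that*

- *$\rho(Y)\le3/K$ for all $Y\in\mathcal Y$, and*
- *$\rho(Y')=1$ for every $N$-element set $Y'$ that shares at most $\Delta$ elements with each member of $\mathcal Y$.*

*It can be evaluated in time polynomial in $|\mathcal Y|$ and the size of the ground set.*

*Proof.* Put $b=3\Delta K$ and $\tau=\Delta K^2$. For $J\subseteq\mathcal Y$, let $A(J)$ be the union of its members. Define
$$\psi(S,J)=|S\cup A(J)|-(N-b)|J|,\qquad \rho_0(S)=\min\Big\{\tau,\ \min_{|J|\le K}\psi(S,J)\Big\},$$
and let $\rho=\rho_0/\tau$. The function $\psi$ is non-decreasing in $S$. It is jointly submodular in $(S,J)$, being a coverage function minus a modular function. For $|J|\le2K$, inclusion–exclusion gives
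$$\psi(\emptyset,J)\ge b|J|-\Delta\binom{|J|}{2}\ge2\Delta K|J|.\tag{5}$$
So $\rho_0$ is non-decreasing, and $\rho_0(\emptyset)=0$.

To check submodularity, take sets $S,S'$. If either has value $\tau$, the inequality follows from monotonicity. Otherwise, let $J,J'$ attain their values. Then
$$\rho_0(S)+\rho_0(S')\ge\psi(S\cap S',J\cap J')+\psi(S\cup S',J\cup J').$$
The first term is at least $\rho_0(S\cap S')$. The second is at least $\rho_0(S\cup S')$. This holds by definition if $|J\cup J'|\le K$, and otherwise the term is at least $\tau$ by (5).

For $Y\in\mathcal Y$, we have $\rho_0(Y)\le\psi(Y,\{Y\})=b$. For $Y'$ as in the statement and $|J|\le K$, we have $\psi(Y',J)\ge|Y'\setminus A(J)|\ge N-K\Delta\ge\tau$.

Finally, $\rho_0$ is integral and $\rho_0(S)\le|S|$, so it is a matroid rank function. By the greedy algorithm, it suffices to evaluate it when $|S|\le\tau$. Let $J$ be an inclusion-minimal minimizer of $\psi(S,\cdot)$ subject to $|J|\le K$. Removing any $Y\in J$ increases $\psi$, which implies
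$$|Y\cap S|>b-\Delta(K-1)>2\Delta K.$$
Fewer than $K$ members of $\mathcal Y$ have $|Y\cap S|>2\Delta K$, since $K$ of them would cover more than $2\Delta K^2-\Delta K^2/2>\tau$ elements of $S$. We list these members and minimize $\psi(S,\cdot)$ over all their subfamilies. This is an unconstrained submodular minimization. ∎

Take $\Delta=2g$ and $K=q^{2r}$, so that $N\ge q^{4r+1}\ge3\Delta K^2$. Apply Lemma 4 to $\mathcal Y(c,b)$, and let $\rho_{c,b}(S)$ be the resulting function evaluated at $S\cap V_c$. It depends only on $c$ and $b$. It equals 1 on every set that contains a member of $\mathcal Y(c,1-b)$.

The adversary runs the setup with random choices $\xi$. For $1\le t<2^\lambda$, it reads $t$ as a leaf and defines
$$f_t(S)=\min\Big\{1,\ \frac{|S\cap U|}{B}+\sum_{v:\ t\text{ turns right at }v}\ \sum_i\rho_{c_{v,i},\,\sigma_{v,i}}(S)\Big\}.\tag{6}$$
These losses are non-decreasing and submodular, and they are fixed before play begins. After round $t$, the learner receives the signatures that occur in (6). Together with $\mathrm{pub}$, they describe $f_t$ completely and allow its evaluation in time $\mathrm{poly}(m)$.

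**Theorem 2.** *Assume $\mathrm{LWE}_\gamma$ with $\gamma\in(1/2,1)$. Let $\log q\le\lambda^a$ for a constant $0<a<2\gamma-1$, and put $\beta=q^{2r-7}$. Then $f_t(S_\xi)\le2/(q\beta)$ for all $t$. Consider any randomized learner that receives $\mathrm{pub}$ and plays $T\le\mathrm{poly}(m)$ rounds in time $\mathrm{poly}(m)$. With probability $1-m^{-\omega(1)}$ over the setup and the learner's choices,*
$$f_t(S_t)=1\quad\text{for all }t\le T.$$
*In particular, $\mathbb E[R_\beta(T)]\ge1-o(1)$.*

Theorems 1 and 2 together give the separation.

**Corollary 3.** *Assume $\mathrm{LWE}_\gamma$ with $\gamma\in(1/2,1)$. Let $\varepsilon>0$ and $0<c<2-1/\gamma$. There is a class of constraint families with polynomial-time membership and a deterministic $\alpha$-approximation algorithm for all non-decreasing submodular costs, on which no learner attains the factor $\alpha^{2-\varepsilon}$. One may choose either $\alpha=(\log m)^{O(1)}$ or $\alpha\ge2^{(\log m)^c}$.*

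The gap needs both nonlinearity and an adversarial order. On the same constraints, the factor $\alpha$ is attained for linear losses by [21]. It is also attained for i.i.d. submodular losses: run Algorithm 1 on the empirical mean, and apply Hoeffding's inequality to all $2^m$ sets. Some hardness assumption is needed for explicit losses, because if $\mathrm P=\mathrm{NP}$, the perturbed leader can be computed exactly.

The corollary also bears on the two conditions in [19]. They ask for a surrogate $f\le\hat f\le\alpha f$ (C1), and for exact minimization of perturbed sums of surrogates (C2). Let $S_f$ be the output of Algorithm 1. Define $\hat f(S)=\max\{f(S),f(S_f)\}$ on $\mathcal C$, and $\hat f=f$ elsewhere. This surrogate satisfies (C1), and it can be evaluated and minimized exactly in polynomial time. So, under our assumption, (C2) cannot be weakened to the minimization of a single surrogate.

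*Proof of Theorem 2.* The double sum in (6) has at most $n$ terms. By (3), (4) and Lemma 4, each term is at most $3/K$ on $S_\xi$. Since $|S_\xi\cap U|=q$,
$$f_t(S_\xi)\le \frac qB+\frac{3n}K\le\frac{2q}B=\frac2{q\beta}.$$

Next we bound the size of the instance. We have $\log N=\Theta(\log q)$ and $\kappa=\Theta(\log q/\log\lambda)$. Therefore
$$\log m=\Theta(g\log N)=\Theta\big(\sqrt{\lambda\,\log q\,\log\lambda}\big)=o(\lambda^\gamma).\tag{7}$$
So every computation of length $\mathrm{poly}(m)$ is a small attack. Also, negligible quantities are $m^{-\omega(1)}$, and $T<2^\lambda$.

Call a node *fresh in round $t$* if no leaf smaller than $t$ turns right at it. When the learner chooses $S_t$, it has received no signature of a fresh node.

*Claim.* From $\mathrm{pub}$, $t$ and any $S\in\mathcal C$ with $f_t(S)<1$, one can compute a valid signature of a fresh node in time $\mathrm{poly}(m)$.

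By (6), we have $|S\cap U|<B$. By (L2), fewer than $k$ lines are heavy in $S$, so $S$ is not of type I. As in the membership test, we can find a consistent string $\xi'$ or a name $\nu$ that shows $S$ to be feasible.

A consistent $\xi'$ yields a signing key for $vk$. We use it to sign the longest common prefix of $t-1$ and $t$, which is fresh by (T).

Now suppose that we find a name $\nu$, with leaf $u$. If $u<t$, then (T) gives a node $v$ at which $u$ turns left and $t$ turns right. The set $S$ contains a conflict at $v$. Hence it contains a member of $\mathcal Y(c_{v,i},1-\sigma_{v,i})$ for some $i$. The corresponding term of (6) equals 1, which contradicts $f_t(S)<1$. Thus $u>t-1$. By (T), the leaf $u$ turns right at a fresh node, and $\nu$ contains a valid signature of that node. This proves the claim.

Consider the following experiment. Run the learner, clocked at its time bound, and apply the procedure of the claim to each $S_t$. Stop with success as soon as it yields a valid signature of a fresh node. Otherwise, give the learner the signatures for round $t$ and continue. By the claim, the experiment succeeds whenever some $f_t(S_t)<1$.

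The experiment takes time $\mathrm{poly}(m)$. It uses only $sk$, $vk$ and $\mathbf e$, and not the key $s$. By Lemma 1, replacing $\mathbf e$ with uniform matrices changes its success probability negligibly. After this replacement, the experiment needs only $vk$ and requested signatures, and success means that it has signed a new message. So the success probability is negligible. The regret bound follows by using $S_\xi$ as the comparator in (2). ∎

*Proof of Corollary 3.* We have $\beta=\alpha^{2-13/(r+3)}$, so choose $r$ with $13/(r+3)\le\varepsilon$. A learner that attains $\alpha^{2-\varepsilon}$ also attains $\beta$. It would have $\mathbb E[R_\beta(T)]\le1/2$ for some $T=\mathrm{poly}(m)$, contrary to Theorem 2.

For the smallest admissible $q$, we have $\alpha=\lambda^{O(1)}$, which is $(\log m)^{O(1)}$ by (7). For $q=2^{\lfloor\lambda^a\rfloor}$, equation (7) gives
$$\log\alpha=(\log m)^{2a/(1+a)-o(1)}.$$
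As $a$ approaches $2\gamma-1$, the exponent $2a/(1+a)$ approaches $2-1/\gamma$. ∎

## 5 Conclusion

Under $\mathrm{LWE}_\gamma$ with $\gamma>1/2$, the conversion of Kakade, Kalai and Ligett has no analogue for constrained submodular minimization. Going online can nearly square the approximation factor, even if the offline algorithm is public, runs in polynomial time and handles every non-decreasing submodular cost. A conversion that preserves the factor must therefore impose further conditions, as those in [19, 20] do.

We do not know whether the exponent 2 is the worst possible. It is also open whether a similar gap occurs for constant $\alpha$, for $\alpha=m^{\Omega(1)}$, or for a classical family of constraints.
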